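# BICRITERIA APPROXIMATION SCHEMES FOR BICLUSTERING AT EVERY NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus and bottleneck submatrix problems ask for an $l\times k$ submatrix of an $m\times n$ matrix whose rows nearly agree. Wang, Lin, and Liu gave approximation schemes when $k=\Omega(n)$ and the optimal error rate is bounded away from zero. We show that, if the output may be smaller than $l\times k$, the optimal error rate can be matched within a factor $1+\epsilon$ however small it is. For a fixed alphabet, fixed $\epsilon$, and $k=\Omega(n)$, a randomized algorithm keeps $(1-\epsilon)k$ columns and $\lfloor m^{\Omega(1/\ln(2m/l))}\rfloor$ rows. Given the target rate, it uses $O(m^{1+\epsilon}n)$ arithmetic operations. A second algorithm needs no assumption on $k$. With $L=O(\ln(2mn/(lk)))$, it keeps $\lfloor\min(m,n)^{\Omega(1/L)}\rfloor$ rows and columns in time $e^{O(L^2)}$ times a polynomial. With polynomial overhead, both results extend to the mean squared residue of Cheng and Church on real matrices. Under the Small Set Expansion Hypothesis, keeping a constant fraction of both rows and columns is NP-hard. A sum-of-squares integrality gap matches the exponent of the first algorithm up to a factor $O(\ln\ln m)$.

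**Key words.** approximation algorithms, biclustering, consensus submatrix, mean squared residue, relative entropy, semidefinite programming

**AMS subject classifications.** 68W25, 68W20, 90C22, 92B05

## 1. Introduction.

A microarray experiment measures $m$ genes under $n$ conditions. Genes that take part in a common process may behave alike under some conditions only, so one looks for a large submatrix with nearly equal rows. Wang, Lin, and Liu [1] formulated this task in two ways. Let $A=(a_{i,j})$ be a matrix over a fixed alphabet $\Sigma$. A solution consists of a set $P$ of $l$ rows, a set $Q$ of $k$ columns, and a vector $z\in\Sigma^Q$.

1. *The consensus submatrix problem*: minimize the total number of mismatches between $z$ and the rows of $P$ on $Q$.
2. *The bottleneck submatrix problem*: minimize the largest number of such mismatches in a row of $P$.

They obtained polynomial time approximation schemes under two assumptions. The first is that $k=\Omega(n)$. The second is that the optimal solution has an error rate $\eta=\Omega(1)$, and the exponent in their running time grows like $1/\eta^2$. They also proved that it is NP-hard to decide whether the optimum is zero, so no finite ratio is possible in general.

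The second assumption excludes the cleanest biclusters, which are the ones we most want to find. This raises the following question. If the data contain a large submatrix with very few errors, how large a submatrix *of the same quality* can be found efficiently?

We treat several scores at once. A *cost table* assigns a number $c(i,j,\sigma)\ge0$ to each row $i$, column $j$, and letter $\sigma$. For the two problems above, $c(i,j,\sigma)$ is 1 if $a_{i,j}\neq\sigma$ and 0 otherwise. The *rate* of row $i$ on $(Q,z)$ is
$$\frac1{|Q|}\sum_{j\in Q}c(i,j,z_j).$$
The table is *$(l,k,\eta)$-good* if there are $P,Q,z$ with $|P|=l$ and $|Q|=k$ such that the *average* rate of the rows of $P$ is at most $\eta$. A triple $(P',Q',z')$ is an *$\eta'$-bicluster* if *every* row of $P'$ has rate at most $\eta'$ on $(Q',z')$.

A consensus score of $\eta lk$ or a bottleneck score of $\eta k$ makes the table $(l,k,\eta)$-good. Our algorithms take such a table and return a $(1+\epsilon)\eta$-bicluster, so they serve both problems. For $1\le k'\le k$, put
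$$\kappa=\frac{n-k'+1}{k-k'+1},\qquad L=1+\ln\frac{mn|\Sigma|}{lk}.\tag{1}$$
For fixed $\epsilon$ and costs in $[0,1]$, we obtain the following sizes.

* **A prescribed number of columns.** We find $k'$ columns and at least $m\,D^{-O(\kappa\ln(2m/l))}$ rows, where $D=\min\{2/\eta,2k\}$, in $O(m^{1+\epsilon}n)$ operations (Theorems 3 and 5(a)).
* **Almost all columns.** If $k=\Omega(n)$, we find at least $(1-\epsilon)k$ columns and $\lfloor m^{\Omega(1/\ln(2m/l))}\rfloor$ rows in the same time, for every $\eta\ge0$ (Theorem 5(b)).
* **Arbitrary shapes.** We find a bicluster of area at least $mn(\eta/2)^{O(L)}$, or one with at least $\lfloor\min(m,n)^{\Omega(1/L)}\rfloor$ rows and columns (Theorems 4 and 5(c)). The time is $e^{O(L^2)}$ times a polynomial, which is polynomial when $lk\ge mn/e^{O(\sqrt{\ln mn})}$.

The size bounds that do not involve $\eta$ hold for unbounded costs as well. They therefore extend to the mean squared residue of Cheng and Church [2] (Theorem 6). All of these bounds become trivial when $l\le m^{1-\Omega(1)}$.

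### 1.1. Examples.

*Example* 1. Let $l=\Omega(m)$ and $k=\Omega(n)$, and take $k'=\lceil(1-\epsilon)k\rceil$. Then $\kappa=O(1)$, and we keep $l/D^{O(1)}$ genes. This is $l^{1-o(1)}$ if $n=m^{o(1)}$ or if $\eta\geq m^{-o(1)}$. For all $n$ and $\eta$, we can keep $l^{\Omega(1)}$ genes.

*Example* 2. A missing value can be given cost 0 for every letter. If $k=n$, we may take $k'=n$, so that $\kappa=1$ and no condition is lost. For binary data with $\eta=0$, each row is then a conjunction of literals. Thus, if an $\alpha$ fraction of a list of conjunctions in $n$ variables is simultaneously satisfiable, we satisfy a $(2n)^{-O(\ln(2/\alpha))}$ fraction, whatever their lengths.

### 1.2. Relations to previous work.

Under its two assumptions, the scheme of [1] returns exactly $l$ rows and $k$ columns, which ours do not. Like other sampling schemes for dense problems [3, 4], it controls the *additive* error, and this is why it needs a noisy optimum. When $k=n$ and no values are missing, Boucher, Lo, and Lokshtanov [5] gave an approximation scheme for the consensus score without a noise assumption.

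The error-free case is essentially the biclique problem. Semidefinite rounding is effective when the optimum is large, as shown by Alon and Kahale [6] for independent sets and by Manurangsi [7] for balanced bicliques. Lovett [8] recently used additive combinatorics to find an independent set of size $2^t$ in time $N^{O(t)}$ in an $N$-vertex graph that has one of size $2^{-t}N$, for $t$ up to a constant times $(\log N)^{1/3}$. This is the work closest to section 4. These results concern error-free solutions, and they do not preserve one side of a submatrix. Our contributions are the factor $1+\epsilon$ at every positive noise level and the retention of almost all columns, even without noise. We do not put forward the error-free case of Theorem 5(c) as a separate contribution.

Several tools are borrowed. The update in section 3 is a discrete Bayesian filter for a point process [9]. It is related to dependent random choice [10], and its information bound is in the spirit of correlation rounding [11]. The use of odd moments in Lemma 5 is the spectral positivity argument of Kelley and Meka [12], carried over to matrices by Kelley, Lovett, and Meka [13]. Lemma 6 uses the standard analysis of projected gradient descent [14]. Theorem 2 adapts constructions of Grigoriev [15], Schoenebeck [16], and Tulsiani [17].

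We count arithmetic operations on real numbers and, as is customary, treat semidefinite programs of polynomial size as exactly solvable in polynomial time. The algorithms receive $\eta$ as input. If it is unknown, try 0 and the powers of $1+\epsilon$ covering the range from $c_{\min}/(mn)$ to $c_{\max}$, where $c_{\min}$ and $c_{\max}$ are the smallest and largest positive costs. We write $\mathrm{KL}$ for relative entropy with natural logarithms.

Section 2 shows that size must be lost. Sections 3 and 4 give the two algorithms for bounded costs. Section 5 treats zero noise, unbounded costs, and the mean squared residue.

## 2. Hardness results.

Call a submatrix *error-free* if its rows are equal. When the optimum is zero, an algorithm with any finite ratio must return an error-free submatrix.

THEOREM 1. *Assume the Small Set Expansion Hypothesis. For every $\delta>0$, it is NP-hard to distinguish binary $n\times n$ matrices that have an error-free submatrix with $(1/2-\delta)n$ rows and columns from those that have none with $2\delta n$ rows and columns.*

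*Proof.* Under the hypothesis, it is NP-hard to distinguish bipartite graphs with $N$ vertices on each side that contain $K_{(1/2-\delta)N,(1/2-\delta)N}$ from those that contain no $K_{\delta N,\delta N}$ [18, Lemma 9]. Fix $t$ with $2^t>\delta^{-2}$. Give each left vertex $2^t$ rows and each right vertex $2^t$ columns, indexed by $\mathbb F_2^t$. The block of an edge is zero, and the block of a nonedge has entries $\langle x,y\rangle\in\mathbb F_2$. A biclique gives a zero submatrix of the same relative size.

Conversely, take an error-free submatrix with $2\delta n$ rows and columns. On each side, at least $\delta N$ vertices have at least $\delta2^t$ of their copies selected. Suppose two such vertices on opposite sides are not adjacent, and let $S,S'\subseteq\mathbb F_2^t$ be their selected copies. Then $S$ lies in a coset of $(S')^\perp$, so $\delta^24^t\le|S||S'|\le2^t$. This contradicts the choice of $t$. Hence these vertices form a biclique. ∎

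Next we consider the exponent. A zero $l\times k$ submatrix of a binary matrix is a common root of the polynomials
$$x_i^2-x_i,\qquad y_j^2-y_j,\qquad a_{i,j}x_iy_j,\qquad \sum_jy_j-k,\qquad\sum_ix_i-l.\tag{2}$$
A *sum-of-squares solution of degree $d$* is a linear functional on polynomials of degree at most $d$ that maps 1 to 1, is nonnegative on squares, and vanishes on multiples of the polynomials (2).

THEOREM 2. *Fix $0<\theta\le1$. Let $k$ be sufficiently large, let $t$ be an integer with $1\le t\le\ln k/(32\ln\ln k)$, and put $l=k^t$ and $n=2k$. There is a binary $m\times n$ matrix with $l<m\le l(\ln k)^{32t}$ such that* (2) *has a sum-of-squares solution of degree at least $k^{1/6}$, but every error-free submatrix with at least $\theta k$ columns has at most $2k^2$ rows.*

*Proof.* Put $r=\lceil16t\ln k/\theta\rceil\le(\ln k)^2$. Choose $f$ with $r^{16t-1}<2^f\le2r^{16t-1}$. Greedily choose an $f\times r$ matrix over $\mathbb F_2$ in which every $16t$ columns are independent. Its row space $\mathcal C$ satisfies $2\le|\mathcal C|\le(\ln k)^{32t}\le k$, and nonzero words of $\mathcal C^\perp$ have weight greater than $16t$.

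Take $k$ Boolean variables. For each *block* $e=1,\dots,l$, independently choose a uniform $r$-tuple $S_e$ of distinct variables and a uniform $b_e\in\mathbb F_2^r$. The rows of the matrix are the pairs $(e,u)$ with $u\in b_e+\mathcal C$, where $u$ is viewed as an assignment to $S_e$. The columns are the pairs $(v,\sigma)$ of a variable and a bit. The entry is 1 exactly when $v\in S_e$ and $u_v\ne\sigma$.

*Error-free submatrices are small.* Every row has $r$ ones. An error-free submatrix with at least $\theta k$ columns is therefore zero on a set $Q$ of at least $\theta k/2$ columns. Fix $Q$, a block $e$, and a word $u_0\in\mathcal C$, and expose the ones of row $(e,b_e+u_0)$ in turn. Each falls in $Q$ with conditional probability at least $(\theta k/2-2r)/(2k)\ge\theta/8$. So block $e$ has a row vanishing on $Q$ with probability at most $k\exp(-\theta r/8)\le1/l$.

The number $X$ of such blocks thus satisfies $\mathbf E\exp(X)\le\exp(2)$, and $\mathbf{Pr}(X\ge2k)\le\exp(2-2k)$. There are at most $4^k$ sets $Q$. With probability $1-o(1)$, each has $X<2k$ and hence at most $2k^2$ vanishing rows.

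*The blocks expand.* Put $s_0=\lfloor k^{1/5}\rfloor$. For $s\le s_0$ given blocks, the probability that at least $4ts$ of their positions repeat an earlier variable is at most $(sr)^{4ts}(2sr/k)^{4ts}\le k^{-2ts}$. There are at most $k^{ts}$ choices of blocks. So with probability $1-o(1)$, in any $s$ blocks with $1\le s\le s_0$, fewer than $8ts$ positions hold a variable that occurs more than once. Fix an outcome with both properties.

*The sum-of-squares solution.* Let $w=(w_e)\in(\mathcal C^\perp)^l$, and let $|w|$ count its nonzero components. Let $\partial w$ be the set of variables that occur an odd number of times in the supports of the $w_e$. By expansion, $|\partial w|\ge8|w|$ whenever $|w|\le s_0$.

Call a set $I$ of at most $s_0$ variables *derivable* if $I=\partial w$ for some $w$ with $|w|\le s_0$. Then $|w|\le s_0/8$. This $w$ is unique, since the sum of two candidates has empty $\partial$ and at most $s_0/4$ nonzero components. For the character $\chi_I(\xi)=(-1)^{\sum_{v\in I}\xi_v}$, define
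$$\widetilde{\mathbf E}\chi_I=(-1)^{\sum_e\langle w_e,b_e\rangle}$$
if $I$ is derivable, and $\widetilde{\mathbf E}\chi_I=0$ otherwise.

On sets of size at most $s_0/2$, derivability of $I\triangle I'$ is an equivalence relation, because derivations can be added and their signs multiply. The matrix $(\widetilde{\mathbf E}\chi_{I\triangle I'})$ is therefore block diagonal, and each block is the outer product of a sign vector with itself. Hence $\widetilde{\mathbf E}$ is nonnegative on squares of functions of degree at most $s_0/2$.

Substitute the indicator of $\xi_v=\sigma$ for $y_{(v,\sigma)}$, and the indicator of $\xi|_{S_e}=u$ for $x_{(e,u)}$. These functions have degree at most $r$, and the first four kinds of polynomials in (2) vanish identically. The sum $\sum_ux_{(e,u)}$ is the average of $(-1)^{\langle w_e,b_e\rangle}\chi_{\partial w_e}$ over $w_e\in\mathcal C^\perp$. For $|I|\le s_0-r$, multiplying $\chi_I$ by any one of these terms leaves $\widetilde{\mathbf E}\chi_I$ unchanged, since $w_e$ can be added to a derivation. This handles the last polynomial. The degree is $\lfloor s_0/r\rfloor\ge k^{1/6}$. ∎

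In these instances $2k^2\le m^{3/t}\le m^{96\ln\ln m/\ln(m/l)}$. Thus a guarantee proved against this relaxation cannot improve our exponent $\Omega(1/\ln(2m/l))$ on them by more than a factor $O(\ln\ln m)$. This is an integrality gap, not a lower bound for all algorithms.

## 3. Keeping almost all columns.

In this section the costs lie in $[0,1]$, the triple $(P,Q,z)$ shows that the table is $(l,k,\eta)$-good, $0<\eta\le1$, and $0<\epsilon\le1/4$.

We begin with the idea. When errors are rare, a sampled column of $Q$ rules out very few rows, so many columns would have to be guessed. We instead move weight *toward* rows that share an error. Suppose the current weights do not yet give $k'$ cheap columns. Then the rows of $P$ err less often on $Q$ than a typical weighted row does, so the location of an error carries information about membership in $P$. Only about $\ln(m/l)$ such information exists. For constant $\kappa$ and $\epsilon$, the process therefore ends after $O(\ln(2m/l))$ errors have been used, and each of them concentrates the weights by a factor of about $1/\eta$.

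For a pair $e=(j,\sigma)$, let $w_{i,e}=\epsilon+c(i,j,\sigma)/\eta$. With $\kappa$ as in (1), set
$$\alpha=\frac{\epsilon l}{2m},\qquad\Delta=\Big\lceil1+\frac1{\epsilon\eta}\Big\rceil,\qquad T=\Big\lceil\frac{4|\Sigma|\kappa\ln(1/\alpha)}{\epsilon^2}\Big\rceil.$$
Any two of the numbers $w_{i,e}$ are within a factor $\Delta\ge5$ of each other. Let $P^*$ be the set of rows with rate at most $(1+\epsilon)\eta$ on $(Q,z)$. By Markov's inequality, $|P^*|\ge\alpha m$. The algorithm is shown in Figure 1.

> **Algorithm 1**
>
> **Input:** a cost table, integers $l,k,k'$, and numbers $\eta,\epsilon$.
>
> **Output:** a $(1+5\epsilon)\eta$-bicluster with $k'$ columns.
>
> **Step 1:** If $\Delta^{5T}\ge m$, output the single row, $k'$ columns, and letters of smallest rate, and stop.
>
> **Step 2:** Make $\lceil8/\alpha\rceil$ independent runs. A run starts with the uniform distribution $\mu$ on the rows and performs at most $\Delta T$ rounds of the following.
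>
> (a) Compute $b_e=\sum_i\mu_iw_{i,e}$ for all $e$. Let $z'_j$ be a letter $\sigma$ minimizing $b_{(j,\sigma)}$, and let $b_j$ be the minimum. Let $Q'$ consist of $k'$ columns with smallest $b_j$, and put $\tau=\max_{j\in Q'}b_j$.
>
> (b) If $\sum_{j\in Q'}b_j\le(1+4\epsilon)k'$, record $Q'$, $z'$, and all rows of rate at most $(1+5\epsilon)\eta$ on $(Q',z')$, and end the run.
>
> (c) Let $\pi$ be the distribution on pairs with $\pi_{(j,\sigma)}$ proportional to $\min(b_j,\tau)$. Put
> $$f_i(e)=\frac{\pi_ew_{i,e}}{\Delta b_e},\qquad f_i(\bot)=1-\sum_ef_i(e),\qquad f=\sum_i\mu_if_i.$$
> Draw an outcome $o$ from $f$, and replace each $\mu_i$ by $\mu_if_i(o)/f(o)$.
>
> **Step 3:** Output a recorded bicluster with the most rows.

FIG. 1. *Algorithm* 1.

Since $w_{i,e}\le\Delta b_e$, each $f_i$ is a probability distribution on the pairs together with the empty outcome $\bot$. Moreover,
$$f(e)=\pi_e/\Delta,\qquad f(\bot)=1-1/\Delta.\tag{3}$$

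LEMMA 1. *Suppose a round reaches Step* 2(c). *Let $\mu^*$ be any distribution on $P^*$, and let $f^*=\sum_i\mu_i^*f_i$. Then*
$$\mathrm{KL}(f^*\|f)\ge\frac{\epsilon^2}{2|\Sigma|\kappa\Delta}.$$

*Proof.* Put $E=\{(j,z_j):j\in Q\}$ and $Y=\sum_{j\in Q}\min(b_j,\tau)$. Comparing $Y$ with the sum of the $k$ smallest numbers $\min(b_j,\tau)$ gives
$$Y\ge\sum_{j\in Q'}b_j+(k-k')\tau.\tag{4}$$
In particular $Y\ge(k-k'+1)\tau$. The columns outside $Q$ contribute at most $(n-k)\tau$ to $\sum_j\min(b_j,\tau)$. Hence
$$\pi(E)\ge\frac1{|\Sigma|\kappa}.\tag{5}$$
The test in Step 2(b) failed, and $\tau$ is at least the average of $b_j$ over $Q'$. So (4) also gives $Y>(1+4\epsilon)k$.

Let $\rho_e=f^*(e)/f(e)=\sum_i\mu_i^*w_{i,e}/b_e$, and let $\bar\rho$ be the $\pi$-weighted average of $\rho_e$ over $E$. Since $\min(b_j,\tau)\le b_{(j,z_j)}$ and $\mu^*$ is supported on $P^*$,
$$\bar\rho\le\frac1Y\sum_{j\in Q}\sum_i\mu_i^*w_{i,(j,z_j)}\le\frac{1+2\epsilon}{1+4\epsilon}\le1-\epsilon.$$
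The function $\phi(x)=x\ln x-x+1$ is nonnegative and convex, and $\phi(x)\ge(1-x)^2/2$ on $[0,1]$. By (3) and Jensen's inequality,
$$\mathrm{KL}(f^*\|f)=\sum_of(o)\,\phi\Big(\frac{f^*(o)}{f(o)}\Big)\ge\frac1\Delta\sum_{e\in E}\pi_e\phi(\rho_e)\ge\frac{\pi(E)}{\Delta}\,\phi(\bar\rho).$$
The lemma now follows from (5). ∎

LEMMA 2. *A run records a bicluster with probability at least $\alpha/2$.*

*Proof.* Consider the following experiment. Choose a uniform row $I$ once, and in each round draw the outcome from $f_I$. By Bayes' rule and induction, $\mu$ is the conditional distribution of $I$ given the outcomes so far. The next outcome therefore has conditional distribution $f$. Thus the sequence of outcomes has the same law $\mathbf{Pr}$ as in the algorithm.

Let $\mathbf{Pr}^*$ be the law of this sequence conditioned on $I\in P^*$. Then $\mathbf{Pr}^*\le\mathbf{Pr}/\alpha$, so $\mathrm{KL}(\mathbf{Pr}^*\|\mathbf{Pr})\le\ln(1/\alpha)$. Under $\mathbf{Pr}^*$, the next outcome has conditional distribution $\sum_i\mu_i^*f_i$, where $\mu^*$ is $\mu$ conditioned on $P^*$.

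Let $R$ count the executions of Step 2(c). Pad the sequence to length $\Delta T$ with a dummy symbol. The chain rule for relative entropy and Lemma 1 give
$$\ln(1/\alpha)\ge\frac{\epsilon^2}{2|\Sigma|\kappa\Delta}\,\mathbf E^*R.$$
Hence $\mathbf E^*R\le\Delta T/2$. A run that records nothing has $R=\Delta T$. So the run records a bicluster with probability at least $1/2$ under $\mathbf{Pr}^*$, and at least $\alpha/2$ under $\mathbf{Pr}$. ∎

LEMMA 3. *With probability at least $1-\alpha/4$, we have $\max_i\mu_i\le\Delta^{4T}/m$ throughout a run.*

*Proof.* Let $J$ count the outcomes other than $\bot$. By (3), $\mathbf E\,2^J\le(1+1/\Delta)^{\Delta T}\le\exp(T)$. Therefore
$$\mathbf{Pr}(J>3T)\le8^{-T}\exp(T)\le\exp(-T)\le\alpha/4.$$
An outcome $e$ multiplies $\mu_i$ by $w_{i,e}/b_e\le\Delta$. All outcomes $\bot$ together multiply it by at most $(1-1/\Delta)^{-\Delta T}\le4^T\le\Delta^T$. ∎

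THEOREM 3. *Let an $(l,k,\eta)$-good table have costs in $[0,1]$, and let $0<\eta\le1$, $0<\epsilon\le1/4$, and $1\le k'\le k$. With probability at least $2/3$, Algorithm* 1 *outputs a $(1+5\epsilon)\eta$-bicluster with $k'$ columns and at least $m\Delta^{-5T}$ rows. It uses $O(|\Sigma|m^{1+\epsilon}n)$ operations.*

*Proof.* Some row of $P$ has rate at most $\eta$ on $(Q,z)$, and hence on its $k'$ cheapest columns. So Step 1 is correct, and we may assume $\Delta^{5T}<m$.

By Lemmas 2 and 3, with probability at least $\alpha/4$ a run records a bicluster while $\max_i\mu_i\le\Delta^{4T}/m$. Some run does so with probability at least $1-\exp(-2)$. At that moment the $\mu$-average rate on $(Q',z')$ is at most $(1+3\epsilon)\eta$. By Markov's inequality, the rows of rate at most $(1+\epsilon)(1+3\epsilon)\eta\le(1+5\epsilon)\eta$ have total weight at least $\epsilon/2$. There are therefore at least $(\epsilon/2)m\Delta^{-4T}\ge m\Delta^{-5T}$ of them.

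A round takes $O(|\Sigma|mn)$ operations, and there are $O(\Delta T/\alpha)$ rounds in all. From $\Delta^{5T}<m$ and the definition of $T$, we get $\epsilon^{-2}\le T\le\ln m$, $\Delta\le m^{\epsilon^2}$, and $1/\alpha\le m^{\epsilon^2}$. Also $m^{\epsilon/2}\ge\exp(\sqrt{\ln m}/2)\ge T/8$. Hence $\Delta T/\alpha=O(m^\epsilon)$. ∎

## 4. Submatrices of arbitrary shape.

The exponent in Theorem 3 can be as large as a multiple of $n/k$. We now make this dependence logarithmic by shrinking both sides. Again the costs lie in $[0,1]$, the table is $(l,k,\eta)$-good, and $0<\eta\le1$. Let $1/\epsilon\ge100$ be an integer.

The algorithm maintains a rectangle and solves a semidefinite relaxation on it. Either the relaxation shows that most of the rectangle is already cheap, or it supplies subsets on which a hidden solution is more concentrated. There is a difficulty that does not arise without noise: passing to such subsets could also concentrate the *errors* of the hidden solution. We avoid this with a potential that charges for errors and concentration together, and we choose the hidden solution afresh after each step.

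Regard the table as a matrix $C$ with $m$ rows and $n'=n|\Sigma|$ columns $(j,\sigma)$. It has an $l\times k$ submatrix with mean at most $\eta$. Let $p$ be the least odd integer with $p\ge\max\{3,\log_2(1/\eta)\}$, and set
$$q=1+p/\epsilon^2,\qquad B=L(1+1/\epsilon).$$

**The potential.** Let $U$ and $V$ be nonempty sets of rows and columns of $C$. Write $\mathrm{KL}(x\|U)$ for relative entropy with respect to the uniform distribution on $U$. Define
$$\Phi(U,V)=\min_{x,y}\Big[\frac L{\epsilon\eta}\,x^{\mathsf T}Cy+\mathrm{KL}(x\|U)+\mathrm{KL}(y\|V)\Big]+\frac1q\ln\frac{mn'}{|U||V|},$$
where $x$ and $y$ range over distributions on $U$ and $V$. All four terms are nonnegative. Taking uniform distributions on the $l\times k$ submatrix shows that $\Phi\le B$ for the whole matrix. The potential is used only in the analysis.

LEMMA 4. *Suppose $\Phi(U,V)\le B$, and let $x,y$ attain the minimum. Then $x^{\mathsf T}Cy\le(1+\epsilon)\eta$ and $|U||V|\ge mn'e^{-qB}$. Moreover, $x_i\le e^B/|U|$ for all $i$, and every nonempty $S\subseteq U$ satisfies*
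$$\Phi(S,V)\le\Phi(U,V)-\ln\frac{x(S)}{(|S|/|U|)^{1-1/q}}.\tag{6}$$
*The corresponding statements hold for $y$ and subsets of $V$.*

*Proof.* The first two claims follow by bounding single terms of $\Phi$ by $B$. Put $\beta_i=\frac L{\epsilon\eta}(Cy)_i\ge0$ and $Z_S=\frac1{|S|}\sum_{i\in S}e^{-\beta_i}$. Let $x^S$ be the distribution on $S$ proportional to $e^{-\beta_i}$. Every distribution $x'$ on $S$ satisfies
$$\sum_ix'_i\beta_i+\mathrm{KL}(x'\|S)=-\ln Z_S+\mathrm{KL}(x'\|x^S).$$
Taking $S=U$ shows that $x=x^U$ and $-\ln Z_U\le B$. Thus $x_i=e^{-\beta_i}/(|U|Z_U)\le e^B/|U|$.

For general $S$ we have $Z_S/Z_U=x(S)|U|/|S|$. Use $x^S$ and $y$ in the definition of $\Phi(S,V)$. The bracket changes by $-\ln(Z_S/Z_U)$, and the last term increases by $\frac1q\ln(|U|/|S|)$. This gives (6). ∎

**The semidefinite relaxation.** Let $W$ be the disjoint union of $U$ and $V$. Let $\omega$ be the distribution on $W$ that spreads mass $1/2$ uniformly over each part. Below, $u$ and $v$ are drawn independently from $\omega$. Let $\mathcal K$ be the convex set of positive semidefinite $W\times W$ matrices $K$ with nonnegative entries such that
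$$\mathbf E_{u,v}K_{u,v}=1,\qquad\frac1{|U||V|}\sum_{i\in U,\,j\in V}C_{i,j}K_{i,j}\le(1+2\epsilon)\eta.\tag{7}$$
For nonempty $S\subseteq W$, put $\psi_S=\mathbf 1_S/\omega(S)^{1-1/q}$. Define
$$r_u(K)=\max_S\mathbf E_v[K_{u,v}\psi_S(v)].$$
A maximizing $S$ can be found by trying all values of $|S\cap U|$ and $|S\cap V|$ and taking the largest entries. Call $K$ *flat* if $\mathbf E_ur_u(K)\le1+\epsilon^2$.

LEMMA 5. *From a flat $K\in\mathcal K$ we can compute $U'\subseteq U$ and $V'\subseteq V$ with $|U'|\ge(1-10\epsilon)|U|$ and $|V'|\ge(1-10\epsilon)|V|$ such that $C$ has mean at most $(1+100\epsilon)\eta$ on $U'\times V'$.*

*Proof.* Write $r_u=r_u(K)$ and $d_u=\mathbf E_vK_{u,v}$. Taking $S=W$ gives $d_u\le r_u$. By symmetry of $K$, we have $\mathbf E_v[d_v\psi_S(v)]\le\mathbf E_ur_u$ for every $S$. Taking level sets for $S$ gives, for $s>0$,
$$\mathbf{Pr}_v(K_{u,v}\ge s)\le(r_u/s)^q,\qquad\mathbf{Pr}_v(d_v\ge s)\le((1+\epsilon^2)/s)^q.\tag{8}$$
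Integrating the second bound,
$$\mathbf E(d_v-1)_+\le\epsilon^2+\frac{1+\epsilon^2}{q-1}\le2\epsilon^2.$$
As $\mathbf E\,d_v=1$, it follows that $\mathbf E|d_v-1|\le4\epsilon^2$. Also $\mathbf E(r_u-d_u)\le\epsilon^2$. By Markov's inequality, the set
$$W'=\{u:|d_u-1|\le\epsilon,\ r_u\le d_u+\epsilon\}$$
has mass at least $1-5\epsilon$. So $U'=U\cap W'$ and $V'=V\cap W'$ have the required sizes.

Write $K_{u,v}=\langle\xi_u,\xi_v\rangle$. By (7), $\xi_0=\mathbf E\,\xi_u$ is a unit vector. Put $\zeta_u=\xi_u-d_u\xi_0$ for $u\in W'$, and $\zeta_u=0$ otherwise. Then $M_{u,v}=\langle\zeta_u,\zeta_v\rangle$ equals $K_{u,v}-d_ud_v$ on $W'\times W'$ and is zero elsewhere. We have
$$\mathbf E_{u,v}M_{u,v}^p=\|\mathbf E_u\zeta_u^{\otimes p}\|^2\ge0.$$
Since $p$ is odd, the negative and positive parts of $M$ satisfy $\|M_-\|_p\le\|M_+\|_p$ in $L_p(\omega\times\omega)$.

Put $\tau=1+2\epsilon$. On $W'\times W'$ we have $M_{u,v}\le4\epsilon+(K_{u,v}-\tau)_+$. For $u\in W'$ we have $r_u\le\tau$, so (8) gives
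$$\mathbf E_v(K_{u,v}-\tau)_+^p\le\tau^p\int_0^\infty\frac{ps^{p-1}}{(1+s)^q}\,ds=\frac{\tau^p}{\binom{q-1}p}\le(\tau\epsilon^2)^p\le\epsilon^p.$$
Hence $\|M_-\|_p\le5\epsilon$. The set $U'\times V'$ has mass at least $1/8$, and $p\ge3$. So the $L_p$ norm of $M_-$ under the uniform distribution on $U'\times V'$ is at most $10\epsilon$.

Let $\mathbf E'$ denote the mean over $U'\times V'$, with products taken entrywise, and put $\bar c=\mathbf E'C$. We may assume $\bar c\ge\eta$, so that $\bar c^{-1/p}\le2$. Since $0\le C\le1$, Hölder's inequality gives
$$\mathbf E'[CM_-]\le10\epsilon\,\bar c^{\,1-1/p}\le20\epsilon\,\bar c.$$
On $U'\times V'$ we have $K\ge1-2\epsilon-M_-$. Using (7) and the nonnegativity of $K$,
$$(1-22\epsilon)\bar c\le\mathbf E'[CK]\le\frac{(1+2\epsilon)\eta}{(1-10\epsilon)^2}.$$
Therefore $\bar c\le\eta/(1-44\epsilon)\le(1+100\epsilon)\eta$. ∎

LEMMA 6. *Suppose $\mathcal K\neq\emptyset$. In time polynomial in the input size and $1/\epsilon$, we can either find a flat $K\in\mathcal K$ or sample a pair $(u,S)$, with $u$ distributed as $\omega$, such that*
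$$\mathbf E_{(u,S)}\mathbf E_v[K_{u,v}\psi_S(v)]\ge1+\epsilon^2/2\quad\text{for every }K\in\mathcal K.\tag{9}$$

*Proof.* Use the inner product $\langle X,Y\rangle=\mathbf E_{u,v}X_{u,v}Y_{u,v}$. Put $N=m+n'$, $R=(32N^2/\epsilon^2)^2$, and $\lambda=2/\sqrt R$. Start from any $K^1\in\mathcal K$. For $t=1,\dots,R$, stop if $K^t$ is flat. Otherwise, let $S_u^t$ attain $r_u(K^t)$, put $G_{u,v}^t=\psi_{S_u^t}(v)$, and let $K^{t+1}$ be the point of $\mathcal K$ nearest to $K^t-\lambda G^t$. Finding this point is a semidefinite program.

Every point of $W$ has mass at least $1/(2N)$. Hence $\|G^t\|\le2N$. Each $K\in\mathcal K$ has mean 1 and entries in $[0,4N^2]$, so $\|K\|\le2N$. Projection does not increase the distance to $K$, and so
$$\|K^{t+1}-K\|^2\le\|K^t-K\|^2-2\lambda\langle K^t-K,G^t\rangle+4\lambda^2N^2.$$
Summing over $t$ gives
$$\frac1R\sum_t\langle K^t-K,G^t\rangle\le\frac{8N^2}{\sqrt R}=\frac{\epsilon^2}4.$$
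If we never stopped, then $\langle K^t,G^t\rangle>1+\epsilon^2$ for all $t$. Choose $t$ uniformly, choose $u$ from $\omega$, and take $S=S_u^t$. This gives (9). ∎

The complete algorithm is shown in Figure 2.

> **Algorithm 2**
>
> **Input:** a cost table, integers $l,k$, and numbers $\eta,\epsilon$.
>
> **Output:** a $(1+102\epsilon)\eta$-bicluster.
>
> **Step 1:** Make $\lceil2(8e^{2B}/\epsilon^2)^{5B/\epsilon^2}\rceil$ independent runs. A run starts with all rows $U$ and all columns $V$ of $C$ and performs at most $\lfloor5B/\epsilon^2\rfloor+1$ rounds of the following. It is abandoned if $U$, $V$, or $\mathcal K$ becomes empty.
>
> (a) Apply Lemma 6.
>
> (b) If a flat matrix is found, record the sets $U',V'$ of Lemma 5 and end the run.
>
> (c) Otherwise take the sampled set $S$. With equal probabilities, replace $U$ by $U\cap S$ or $V$ by $V\cap S$.
>
> **Step 2:** Take a recorded pair maximizing $|U'||V'|$. For each original column $j$, choose the letter $z'_j$ with smallest mean cost over $U'$. Let $Q'$ consist of the $\max\{1,\lfloor|V'|/|\Sigma|\rfloor\}$ columns for which this mean is smallest.
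>
> **Step 3:** Output $Q'$, $z'$, and the set $P'$ of rows with rate at most $(1+102\epsilon)\eta$ on $(Q',z')$.

FIG. 2. *Algorithm* 2.

LEMMA 7. *Suppose Step* 1(c) *is reached with $\Phi(U,V)\le B$. With probability at least $\epsilon^2e^{-2B}/8$, it decreases $\Phi$ by at least $\epsilon^2/5$.*

*Proof.* Take $x,y$ from Lemma 4. Define $h_i=|U|x_i$ on $U$ and $h_j=|V|y_j$ on $V$. Then $\mathbf E\,h_u=1$, $0\le h\le e^B$, and $hh^{\mathsf T}\in\mathcal K$. Put $g(S)=\mathbf E_v[h_v\psi_S(v)]$, which is at most $e^B$. Applying (9) to $hh^{\mathsf T}$ gives
$$1+\frac{\epsilon^2}2\le\mathbf E[h_ug(S)]\le1+\frac{\epsilon^2}4+e^{2B}\,\mathbf{Pr}\Big(g(S)>1+\frac{\epsilon^2}4\Big).$$
So $g(S)>1+\epsilon^2/4$ with probability at least $\epsilon^2e^{-2B}/4$. By concavity of $s\mapsto s^{1-1/q}$,
$$g(S)\le\frac{x(S\cap U)+y(S\cap V)}{(|S\cap U|/|U|)^{1-1/q}+(|S\cap V|/|V|)^{1-1/q}}.$$
On that event, one of the two parts of $S$ is nonempty and makes the ratio in (6) exceed $1+\epsilon^2/4$. This part is chosen with probability $1/2$. Finally, $\ln(1+\epsilon^2/4)\ge\epsilon^2/5$. ∎

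THEOREM 4. *Let an $(l,k,\eta)$-good table have costs in $[0,1]$, let $0<\eta\le1$, and let $1/\epsilon\ge100$ be an integer. With probability at least $2/3$, Algorithm* 2 *outputs a $(1+102\epsilon)\eta$-bicluster with*
$$|P'||Q'|\ge mn\,(\eta/2)^{O(L/\epsilon^3)}.$$
*Its running time is $e^{O(L^2/\epsilon^4)}$ times a polynomial in the input size.*

*Proof.* The potential starts at most $B$ and is nonnegative, so the decrease in Lemma 7 can occur at most $5B/\epsilon^2$ times in succession. While $\Phi\le B$, the set $\mathcal K$ contains $hh^{\mathsf T}$ and is not empty. Hence, with probability at least $(\epsilon^2e^{-2B}/8)^{5B/\epsilon^2}$, a run finds a flat matrix while $\Phi\le B$. Some run does so with probability at least $1-e^{-2}$.

In that case, Lemmas 4 and 5 show that the pair in Step 2 has $|U'||V'|\ge mn'e^{-qB}/2$ and mean cost at most $(1+100\epsilon)\eta$. Each original column occurs at most $|\Sigma|$ times in $V'$. The column of a uniform element of $V'$ thus takes each value with probability at most $1/|Q'|$. Under such a distribution, the expectation of any function is at least the average of its $|Q'|$ smallest values. So the average rate of $U'$ on $(Q',z')$ is at most $(1+100\epsilon)\eta$.

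By Markov's inequality, $|P'|\ge\epsilon|U'|/2$. Also $|Q'|\ge|V'|/(2|\Sigma|)$. Therefore $|P'||Q'|\ge(\epsilon/8)\,mn\,e^{-qB}$. The stated bounds follow from $B=O(L/\epsilon)$ and $q=O(\epsilon^{-2}\ln(2/\eta))$. ∎

## 5. Zero noise, unbounded costs, and the mean squared residue.

The bounds in Theorems 3 and 4 weaken as $\eta$ tends to zero. Truncation removes this dependence, together with the bound on the costs.

Let $c\ge0$ be $(l,k,\eta)$-good with $\eta\ge0$, and let $\Lambda\ge1$. Call an entry *large* if it exceeds $\Lambda\eta$. Define $\hat c=1$ on large entries and $\hat c=c/(\Lambda\eta)$ on the others, reading $0/0$ as 0. Then $\hat c$ has values in $[0,1]$ and is $(l,k,1/\Lambda)$-good.

LEMMA 8. *Let $0<\delta\le1/2$, and let $(P',Q',z')$ be a $((1+\delta)/\Lambda)$-bicluster for $\hat c$.*

(i) *If $\Lambda>2|Q'|$, it is a $(1+\delta)\eta$-bicluster for $c$.*

(ii) *If $\Lambda=2s/\delta$ for a positive integer $s\le|P'|$, we can extract from it a $(1+4\delta)\eta$-bicluster for $c$ with $s$ rows and at least $(1-\delta)|Q'|$ columns.*

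*Proof.* A row of $P'$ has at most $2|Q'|/\Lambda$ large entries on $(Q',z')$. Its other entries have total $c$-cost at most $(1+\delta)\eta|Q'|$. In case (i), there are no large entries. In case (ii), keep any $s$ rows and delete the at most $\delta|Q'|$ columns in which one of them has a large entry. Each rate is then at most $(1+\delta)\eta/(1-\delta)\le(1+4\delta)\eta$. ∎

THEOREM 5. *Fix $\Sigma$ and $0<\epsilon<1$; the implied constants depend only on these. Given an $(l,k,\eta)$-good table with nonnegative costs and $\eta\ge0$, we can find, with probability at least $2/3$, a $(1+\epsilon)\eta$-bicluster of any one of the following sizes:*

(a) *a prescribed number $k'\le k$ of columns and at least $m(2k)^{-O(\kappa\ln(2m/l))}$ rows;*

(b) *at least $(1-\epsilon)k$ columns and $\lfloor m^\gamma\rfloor$ rows, where $\gamma=\Omega\big(k/(n\ln(2m/l))\big)$;*

(c) *at least $\lfloor\min(m,n)^{\gamma}\rfloor$ rows and columns, where $\gamma=\Omega(1/L)$.*

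*Parts* (a) *and* (b) *take $O(m^{1+\epsilon}n)$ operations. Part* (c) *takes time $e^{O(L^2)}$ times a polynomial.*

*Proof.* Put $\delta=\epsilon/4$. We run Algorithm 1 or 2 on $\hat c$, with its accuracy chosen to give the factor $1+\delta$.

For (a), take $\Lambda=3k$, and apply Theorem 3 and Lemma 8(i).

In (b) and (c), let $s$ be the promised number of rows. If $s=1$, use the best single row with $k$ columns. Otherwise take $\Lambda=2s/\delta=s^{O(1)}$.

For (b), let $k'=\lceil(1-\delta)k\rceil$, so that $\kappa\le n/(\delta k)$. Theorem 3 gives at least $m\,s^{-O((n/k)\ln(2m/l))}$ rows. This is at least $s$ if the constant in $\gamma$ is small enough. Lemma 8(ii) leaves at least $(1-\delta)^2k\ge(1-\epsilon)k$ columns.

For (c), Theorem 4 gives area at least $mn\,s^{-O(L)}$. Hence there are at least $m\,s^{-O(L)}$ rows and $n\,s^{-O(L)}$ columns. Both numbers are at least $2s$ if the constant in $\gamma$ is small enough. Apply Lemma 8(ii). ∎

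Finally, let $A$ be a real matrix. A set or sequence in a subscript denotes an average over it. The *mean squared residue* [2] of a submatrix is
$$H(P,Q)=\frac1{|P||Q|}\sum_{i\in P,\,j\in Q}(a_{i,j}-a_{i,Q}-a_{P,j}+a_{P,Q})^2.$$
It is the least mean squared distance from the submatrix to an *additive* matrix, that is, one with entries $u_i+v_j$.

THEOREM 6. *Fix $0<\epsilon<1$. Let $A$ have rational entries, and let $H_{opt}$ be the least mean squared residue of an $l\times k$ submatrix. With probability at least $2/3$, we can find a submatrix with mean squared residue at most $(1+\epsilon)H_{opt}$ and any one of the sizes in Theorem* 5, *taken with $|\Sigma|=1$. The time is polynomial for* (a) *and* (b), *and $e^{O(L^2)}$ times a polynomial for* (c).

*Proof.* Choose $\delta>0$ with $(1+\delta)^3\le1+\epsilon$, and put $t=\lceil6/\delta\rceil$. For sequences $I$ of $t$ rows and $J$ of $t$ columns, define a cost table over a one-letter alphabet by
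$$c^{I,J}(i,j)=(a_{i,j}-a_{i,J}-a_{I,j}+a_{I,J})^2.$$
This is the squared difference between $A$ and an additive matrix. Its mean on any submatrix is therefore at least the mean squared residue of that submatrix.

Let $(P,Q)$ be optimal, with residues $r_{i,j}=a_{i,j}-a_{i,Q}-a_{P,j}+a_{P,Q}$. These have mean zero in each row and each column of $P\times Q$. Draw the entries of $I$ and $J$ independently and uniformly from $P$ and $Q$. On $P\times Q$,
$$a_{i,j}-a_{i,J}-a_{I,j}+a_{I,J}=r_{i,j}-r_{i,J}-r_{I,j}+r_{I,J}.$$
The four terms on the right are orthogonal as functions of $(i,j)$. Their expected mean squares are $H_{opt}$, $H_{opt}/t$, $H_{opt}/t$, and $H_{opt}/t^2$. Hence some table $c^{I,J}$ is $(l,k,(1+\delta)H_{opt})$-good.

Apply Theorem 5 with accuracy $\delta$ to all $(mn)^t$ tables, trying $\eta=0$ and the powers of $1+\delta$ described in section 1.2. The promised size does not depend on the table or on $\eta$. Among the outputs of that size, return one with least mean squared residue. With probability at least $2/3$, its residue is at most $(1+\delta)^3H_{opt}$. ∎

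## 6. Conclusion.

The error rate of the best $l\times k$ bicluster can be matched within $1+\epsilon$ at every noise level, provided the output may be smaller. When $l=\Omega(m)$ and $k=\Omega(n)$, almost all of the $k$ conditions and polynomially many genes can be kept. The constants in the exponents are large, so the size guarantees are asymptotic and say little about matrices with a few thousand rows.

Two questions remain. One is to close the factor $\ln\ln m$ between Theorems 2 and 5(b). The other is whether $l^{1-o(1)}$ rows can always be kept when $l=\Omega(m)$ and $k=\Omega(n)$, which neither result of section 2 excludes.
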